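# Illusory Shapes via Corner Pinning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational illusory shape model of Jung and Shen was designed as a phase-field form of their illusory contour model. We show that the two models do not see the same shapes. Throughout, the canyon weight is a monotone function of the distance to the inducers, and the transition width tends to zero before the canyon width. Suppose that the canyon is steep and the inducers are polygons with no three convex corners on an unobstructed segment. Then, for all but finitely many contrasts, the output of the Jung–Shen iteration tends to an explicit polygon, computable in polynomially many steps. The rule defining it lets an inducer pin a corner of the shape at a single point, which the contour energy forbids. On Kanizsa's figure, a steep canyon yields the triangle, a hexagon, or nothing, with transitions at the contrasts $1/2$ and $\sqrt3/2$. A gentle canyon with the same limiting energy loses the hexagon. Finally, for each contrast there is a configuration on which every canyon yields a shape that is not a local minimum of the contour energy.

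**Keywords:** Illusory Shapes · Phase Transition · Pinning · Refraction · Local Minima

## 1 Introduction

An observer of Kanizsa's figure reports a white triangle, although much of its outline is absent from the image. A model of this phenomenon should tell which configurations induce an illusory shape, and what the shape is. Variational models [2, 3, 4] answer indirectly: the percept is whatever a numerical descent reaches.

Jung and Shen proposed two first-order models. In the variational illusory contour (VIC) model [2], a curve costs $a$ per unit length along the inducers and $b>a$ elsewhere. In the variational illusory shape (VIS) model [1], the curve becomes a phase transition of width $\epsilon$. The two prices become a weight that drops from $b$ to $a$ in a *canyon* of width $\sigma$ around the inducers. Both models define illusions as local minima. In [1] the two energies are matched semi-heuristically, and an iteration is proposed, but the shape that it finds is not determined.

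We determine this shape in the limit $\epsilon\to0$ followed by $\sigma\to0$, for canyons that are monotone functions of the distance to the inducers. It is not the shape that the energies suggest. An interface at rest follows a light ray in a medium whose refractive index is the weight. Around a convex corner of an inducer, the canyon acts as a lens and can turn the ray through a finite angle. This happens within a distance $O(\sigma)$, so it leaves no trace in the limiting energy. We obtain three results.

- For steep canyons, polygonal inducers in general position, and all but finitely many contrasts $a/b$, the limit is an explicit hull of the inducers, and a finite algorithm computes it (Theorem 1).
- The contour energy does not determine the limit. For Kanizsa's figure with $1/2<a/b<\sqrt3/2$, a steep canyon gives a hexagon and a gentle one gives nothing (Theorem 2).
- No canyon in our class reproduces the VIC model (Theorem 3).

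The closest general result is that of Kohn and Sternberg [5]: isolated local minima of a $\Gamma$-limit are approached by local minima of the phase-field energies. It does not say which further local minima exist, or which one an algorithm selects. Boundary contact energies were treated by Modica [6]. Pinning by small heterogeneities is known in homogenization; see Feldman and Morfe [7], who also patch barriers around pinning sites. The lens mechanism, with the breaking angle $2\arcsin(a/b)$, is that of the Russell–Brown model of a dislocation crossing a precipitate [8]. Our threshold at concave corners is the Concus–Finn wedge condition [9]. Section 4 adapts the monotone iteration of Sattinger [10] and the barriers of Evans, Soner and Souganidis [11].

Section 2 reviews the two models, and Section 3 defines the hull. Section 4 reduces the problem to geometry. Sections 5 and 6 prove inner and outer bounds. The algorithm and the examples are in Section 7, and the limitations are addressed in Section 8.

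## 2 Contour and Shape Models of Jung and Shen

Let $\Omega\subset\mathbb R^2$ be bounded, open and convex. Let the configuration $Q\subset\Omega$ be the closure of a Lipschitz open set. Fix $0<a<b$ and put
$$\theta=\arcsin(a/b).$$
The VIC energy of a closed curve $C$ outside $\operatorname{int}Q$ is
$$\mathcal E[C]=a\,|C\cap\partial Q|+b\,|C\setminus\partial Q|. \tag{1}$$
The VIS energy of $z\in H^1_0(\Omega)$ is
$$E_\epsilon[z]=\int_\Omega\Big[\frac\epsilon2|\nabla z|^2+\frac{z^2(1-z)^2}{2\epsilon}\Big]G\,dx+\lambda\int_Q\frac{z^2}{2\epsilon}\,dx .$$
We assume $\lambda>b/8$, which holds for the values $a=0.1$, $b=1.1$, $\lambda=1$ used in [1]. With $f(z)=z(1-z)(1-2z)$, critical points solve
$$-\epsilon^2\nabla\cdot(G\nabla z)+Gf(z)+\lambda\chi_Qz=0. \tag{2}$$
The iteration of [1] starts from the *null hypothesis* $z_0=1-\chi_Q$. It sets $z_{n+1}=Tz_n$, where $Tz\in H_0^1(\Omega)$ solves
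$$A_z(Tz)=3Gz^2,\qquad A_z=-\epsilon^2\nabla\cdot(G\nabla\,\cdot\,)+G(1+2z^2)+\lambda\chi_Q .$$

**Definition 1.** A *canyon* is a family $G=\gamma_\sigma(\operatorname{dist}(x,\partial Q))$, where $\gamma_\sigma$ is $C^1$, nondecreasing, constant near $0$, equal to $b$ on $[\sigma,\infty)$, and $a\le\gamma_\sigma(0)\to a$ as $\sigma\to0$.

It is *steep* if, for some $w=o(\sigma)$, the functions $U\mapsto\gamma_\sigma(\sigma+wU)$ converge in $C^1_{\rm loc}(\mathbb R)$ to a function $\Gamma$ with $\Gamma(-\infty)=a$ and $\Gamma'$ locally Lipschitz.

For every canyon and every fixed curve, $\int_CG\,ds\to\mathcal E[C]$.

The weight $a+(b-a)g(|\nabla\chi_{Q,\sigma}|)$ of [1], with $g(p)=e^{-p^2}$ or $1/(1+p^2)$, is a steep canyon when $\chi_Q$ is smoothed along normals. Precisely, let $\chi_{Q,\sigma}=\zeta(\text{signed distance}/\sigma)$, where $|\zeta'|$ is even and vanishes outside $(-1,1)$. On $[0,1]$, let $|\zeta'|$ be smooth, nonincreasing, constant near $0$, and a positive multiple of $1-s$ near $1$. Then $w=\sigma^2$.

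**Definition 2.** The model *perceives* an open set $H$ if, for all compact sets $C_1\subset H$ and $C_0\subset\overline\Omega\setminus\overline H$, and all sufficiently small $\sigma$,
$$\lim_{\epsilon\to0}\ \limsup_{n\to\infty}\Big(\sup_{C_1}|1-z_n|+\sup_{C_0}|z_n|\Big)=0 .$$

Whenever we prove this, the same limit also holds with $z_n$ replaced by a suitable local minimum of $E_\epsilon$ (see Lemma 1). The shapes found below are therefore illusory in the sense of [1].

## 3 Hull Representation of Illusory Shapes

A *polygon* is the interior of a finite union of closed triangles. Near a vertex it consists of open sectors. A sector of opening less than $\pi$ is a *convex corner*. A unit vector $N$ is an *outer normal* of $Q$ at $y\in\partial Q$ if some open disk $B(y+tN,t)$ misses $Q$.

**Definition 3.** A *$\theta$-figure* is a polygon disjoint from $Q$ with the following property. Every convex corner has its vertex on $\partial Q$, and contains a cone of half-opening greater than $\theta$ about an outer normal there. The *hull* $H_\theta$ is the union of all $\theta$-figures.

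The hull decreases with $\theta$ and lies in the convex hull of $Q$. A convex corner may touch $Q$ only at its vertex. A local minimum of (1) has no such corner, since cutting it off would shorten the curve.

We call $Q$ *polygonal* if $\partial Q$ is a finite union of disjoint simple closed polygonal curves. Its convex vertices are *tips* and its concave vertices are *notches*. The opening of a notch is measured outside $Q$. We say that $Q$ is in *general position* if no segment disjoint from $\operatorname{int}Q$ contains three tips.

**Theorem 1.** *Let $Q$ be polygonal and in general position, with $m$ vertices. There is a finite set of angles, depending only on $Q$, such that for every other $\theta$ and every steep canyon the model perceives $H_\theta$. Moreover, $\overline{H_\theta}$ is the closure of a possibly empty polygon, which Algorithm 1 obtains by deleting cells from an arrangement of $O(m^2)$ lines.*

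The proof is completed in Section 7. It uses a closed version of Definition 3. A convex corner of a polygon disjoint from $Q$ is *$\theta$-admissible* if either

- it contains an open cone of half-opening $\theta$ about an outer normal at its vertex, or
- it fills a notch of opening at least $2\theta$.

A polygon is $\theta$-admissible if all its convex corners are. Cutting each filled notch by a short chord perpendicular to its bisector creates corners of opening at least $\pi/2+\theta$ along the edges. Hence
$$S\text{ is }\theta\text{-admissible}\quad\Longrightarrow\quad S\subset H_{\theta'}\ \text{ for all }\theta'<\theta. \tag{3}$$

## 4 From Phase Fields to Barriers

In this section $\sigma$ is fixed and $\gamma=\gamma_\sigma$. We use the weak and strong maximum principles and the De Giorgi–Nash estimate for divergence-form equations [12, Ch. 8].

By the maximum principle, $T$ preserves the range $[0,1]$. If $0\le z\le\tilde z\le1$, then
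$$A_{\tilde z}(T\tilde z-Tz)=G(\tilde z^2-z^2)(3-2Tz)\ge0,$$
so $T$ preserves order. This has two consequences.

- The sequence $T^n1$ decreases uniformly to the largest solution $Z_\epsilon$ of (2) with values in $[0,1]$, and $z_n\le T^n1$.
- A weak subsolution $\underline z\in H_0^1(\Omega)$ with $0\le\underline z\le z_0$ satisfies $\underline z\le T\underline z$. Hence $\underline z\le z_n$ for all $n$.

Put $d=\operatorname{dist}(\cdot,Q)$. In a neighborhood of $\mathbb R^2\setminus\operatorname{int}Q$ we have $G=\gamma(d)$, and in geometric arguments we use this formula everywhere. A *nearest direction* at $x\notin Q$ is a vector $N=(x-y)/|x-y|$, where $y\in Q$ is a nearest point to $x$.

Consider a curve through $x$ with outer normal $\nu$ and curvature $\kappa$, positive for a convex region. Set
$$\kappa_N=\kappa+\frac{\gamma'(d)}{\gamma(d)}\,\nu\cdot N,$$
where the second term is zero if $\gamma'(d)=0$.

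- A $C^{1,1}$, piecewise $C^2$ curve is *expanding* if $\kappa_N<0$ at each point, for all nearest directions and both one-sided curvatures.
- A closed set $L$ disjoint from $\operatorname{int}Q$ is *resistant* if every $C^2$ curve that touches $L$ locally from outside has $\kappa_N\le0$ at the contact point, for some nearest direction.

A resistant set has *no corners*: near none of its points does it lie in a sector of opening less than $\pi$ with vertex at that point.

Let $q(t)=1/(1+e^{-t})$, so that $q''=f(q)$ and $f'(q)=1-6q'$. For a signed distance function $D$, the function $z=q((s-D)/\epsilon)+\eta$ satisfies
$$-\frac{\epsilon^2}{G}\nabla\cdot(G\nabla z)+f(z)=(\epsilon J-6\eta)\,q'+\eta+O(\eta^2),\qquad J=\Delta D+\nabla\log G\cdot\nabla D. \tag{4}$$

**Lemma 1.** *Let $A$ be an open set with closure in $\Omega\setminus Q$ and expanding boundary. Then $\inf_nz_n\to1$ uniformly on compact subsets of $A$ as $\epsilon\to0$. The same holds for suitable local minima of $E_\epsilon$ with values in $[0,1]$.*

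*Proof.* Let $D$ be the signed distance to $\partial A$, negative in $A$. Nearest directions depend upper semicontinuously on the point. Hence $J\le-c_1<0$ almost everywhere in a thin strip $|D|\le2s_0$, which we take inside $\Omega\setminus Q$.

Choose a smooth nondecreasing $\xi$, equal to the identity on $[-s_0,s_0]$ and constant on each side of $[-2s_0,2s_0]$. Put
$$\underline z=\big(q(-\xi(D)/\epsilon)-c_1\epsilon/6\big)_+ .$$
Where $|D|\le s_0$, this is a subsolution by (4). Where $D\ge s_0$, it vanishes for small $\epsilon$. Where $D\le-s_0$, its derivatives are exponentially small and $f(\underline z)\le-c_1\epsilon/12$. Thus $\underline z$ is a weak subsolution below $z_0$, which proves the first claim.

Now let $z_*$ minimize $E_\epsilon$ over $\underline z\le z\le1$. Then $Tz_*$ obeys the same constraints. Since $f'\le1$ on $[0,1]$, Taylor's formula gives
$$\epsilon E_\epsilon[Tz_*]\le\epsilon E_\epsilon[z_*]-\tfrac12\langle A_{z_*}(Tz_*-z_*),\,Tz_*-z_*\rangle .$$
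So $z_*=Tz_*$ solves (2). By the strong maximum principle, $z_*-\underline z$ has a positive lower bound on the support of $\underline z$.

Let $z$ be close to $z_*$ in $L^2$. After truncation we may assume $0\le z\le1$. The function $\phi=(\underline z-z)_+$ vanishes outside a set of small measure, and
$$E_\epsilon[z]=E_\epsilon[\max(z,\underline z)]+\big(E_\epsilon[\underline z-\phi]-E_\epsilon[\underline z]\big).$$
The first term is at least $E_\epsilon[z_*]$. Since $\underline z$ is a subsolution, the bracket is at least $c_2\int|\nabla\phi|^2-C\int\phi^2$. This is nonnegative by Poincaré's inequality on sets of small measure. So $z_*$ is a local minimum. The same argument applies to a maximum of finitely many such subsolutions. ∎

Extend $Z_\epsilon$ by zero outside $\Omega$, and define the compact set
$$L_\sigma=\Big\{x:\ \limsup_{x'\to x,\ \epsilon\to0}Z_\epsilon(x')\ge\tfrac14\Big\}.$$

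**Lemma 2.** *The set $L_\sigma$ is resistant, and $Z_\epsilon$ is exponentially small in $1/\epsilon$ on compact sets disjoint from it.*

*Proof.* The extended function is a weak subsolution of (2) in $\mathbb R^2$. We have $f(z)\ge3z/8$ for $0\le z\le1/4$, and $Gf(z)+\lambda z\ge(\lambda-b/8)z$ for $z\ge0$. So, on a closed disk of center $x_0$ and radius $\rho$ that misses $L_\sigma$ or lies in $\operatorname{int}Q$,
$$-\epsilon^2\nabla\cdot(G\nabla Z_\epsilon)+c_1Z_\epsilon\le0$$
for small $\epsilon$. Comparison with $\exp(c_2(|x-x_0|^2-\rho^2)/\epsilon)$, for small $c_2>0$, gives exponential decay inside the disk. In particular $L_\sigma$ misses $\operatorname{int}Q$.

Suppose that a curve touches $L_\sigma$ at $x$ with $\kappa_N>0$ for all nearest directions. Lowering its curvature slightly, we make the contact isolated. On a small closed disk $B$ about $x$, its signed distance $D$ then satisfies $J\ge c_1>0$ almost everywhere. Also $D<-2s_0$ on $L_\sigma\cap\partial B$, for some $s_0>0$.

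By (4), the functions $\bar z_s=q((s-D)/\epsilon)+c_1\epsilon/6$ are supersolutions in $B$. For $s\ge-s_0$ they exceed $Z_\epsilon$ on $\partial B$. Indeed, they exceed $1$ where $D<-2s_0$, and $Z_\epsilon$ is exponentially small on the rest of $\partial B$. For large $s$ they exceed $1$ in all of $B$.

Decreasing $s$ and applying the strong maximum principle gives $Z_\epsilon\le\bar z_{-s_0}$. Hence $Z_\epsilon\to0$ near $x$, a contradiction. ∎

Our explicit barriers come from Snell's law. Take orthonormal coordinates $(u,v)$ and a $C^1$ function $c(v)$ with $|c|<\min G$. A *leaf* is a graph $u=h(v)$ with
$$h'=\frac{c}{\sqrt{G^2-c^2}}. \tag{5}$$
We regard it as the boundary of $\{u\ge h(v)\}$. Then $\kappa=(h'/\sqrt{1+h'^2})'=(c/G)'$ and $\nu=(-\sqrt{G^2-c^2},\,c)/G$. Wherever $G$ is $C^1$, it follows that
$$\kappa+\nu\cdot\nabla\log G=\frac{c'}{G}-\frac{\partial_uG}{\sqrt{G^2-c^2}}. \tag{6}$$

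## 5 Pinning at the Corners

Let $S$ be a polygon disjoint from $Q$. A *cap* for a convex corner with vertex $y\in\partial Q$ consists of the following.

- A closed triangle $\Delta$ with a vertex at $y$, such that $\Delta\setminus\{y\}$ lies in that corner of $S$.
- For each small $\sigma$, a simple expanding arc disjoint from $Q$. These arcs converge to the two sides of $\Delta$ at $y$, in $C^1$ away from $y$, with $\nu$ pointing out of $\Delta$.

**Proposition 1.** *If every convex corner of $S$ has a cap, then each compact subset of $S$ lies, for small $\sigma$, in a set $A$ as in Lemma 1.*

*Proof.* Move the vertex of each sector a small distance $\tau$ inward. Move it into $\operatorname{int}\Delta$ for a convex corner, and along the bisector for a reflex one. The new polygon has closure in $S$. It contains the given compact set and the bases of the triangles. Each of the other two sides of a triangle crosses its boundary once, transversally.

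Replace the sides of the new polygon by slightly concave arcs. For small $\sigma$ they lie where $G=b$, so they are expanding. Now add the regions enclosed by the arcs of the caps. These cover all convex corners. Only reflex corners remain, all of them where $G=b$, and we round them off by concave arcs. ∎

**Proposition 2.** *For a steep canyon and any $Q$, every convex corner of a $\theta$-figure has a cap.*

*Proof.* Let the corner at $y$ contain the cone of half-opening $\theta'>\theta$ about $N$, and let $B(y+tN,t)$ miss $Q$. Write
$$x=y+\sigma N+w\,(UN+VN^\perp).$$
Since $t-|x-y-tN|\le d(x)\le|x-y|$, we have $d(x)=\sigma+wU+O(w^2/\sigma)$ for bounded $(U,V)$. The nearest points of such $x$ lie outside the disk, hence within $o(\sigma)$ of $y$. So all nearest directions tend to $N$, while $\gamma_\sigma(d)\to\Gamma(U)$ and $w\gamma_\sigma'(d)\to\Gamma'(U)$.

Since $a<b\sin\theta'$, there is $U_0$ with $\Gamma'(U_0)>0$ and $\Gamma(U_0)<b\sin\theta'$. For small $\mu>0$, solve
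$$\dot V=\cos\psi,\qquad\dot U=\sin\psi,\qquad\Gamma(U)\dot\psi=\Gamma'(U)\cos\psi-\mu$$
from $(V,U,\psi)=(0,U_0,0)$. Along the solution,
$$\Gamma(U)\cos\psi=\Gamma(U_0)+\mu(U-U_0).$$
For small $\mu$ the right side is less than $\Gamma(U)$ on $(U_0,1]$. So the curve rises to $U=1$, where $\Gamma=b$. There it makes an angle $\theta''\in(0,\theta')$ with $N$.

Together with its mirror image it forms a $C^2$ arc. On this arc, in the original variables,
$$w\,\kappa_{N'}\to\dot\psi-\frac{\Gamma'}{\Gamma}\cos\psi=-\frac\mu\Gamma<0$$
uniformly, for all nearest directions $N'$. So the arc is expanding for small $\sigma$.

Continue both ends by concave arcs of a small fixed length $\ell$, with curvature tending to zero. On them $U\ge1$ and $|V|\le CU$. The same disk gives $d\ge\sigma+wU(1-C'\ell/t)>\sigma$, so they too are expanding. We obtain a cap whose triangle has half-angle $\theta''$. ∎

Tips also pin when the canyon is not steep.

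**Proposition 3.** *Let $y$ be a tip with interior angle $\pi-2\psi$, and let $N$ be its central outer normal. For every canyon, a convex corner at $y$ has a cap if it is symmetric about $N$ and its half-opening exceeds $\pi/2-\Psi$, where*
$$\Psi=\arccos\Big(\frac ab\cos\psi\Big)-\psi>0 .$$

*Proof.* Inside the region where $G$ is constant, pass a short, slightly concave arc close above $y$, symmetric about $N$. Let it end in the two strips where $d$ is the distance to an edge. There it makes the angle $\psi+o(1)$ with the edges.

In each strip, let $u$ run along the edge toward $y$, and let $v=d$. Continue the arc by a leaf (5) with $c'<0$ and $c=-a\cos\psi+o(1)$. Since $\partial_uG=0$, the leaf is expanding by (6). After a length $O(\sigma)$ it leaves the canyon, making the angle $\psi+\Psi+o(1)$ with the edge. This is the angle $\pi/2-\Psi+o(1)$ with $N$. Continue by almost straight concave arcs. ∎

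## 6 Rejection of the Null Hypothesis

In this section the canyon is arbitrary. Let $K$ be the compact set of cluster points of $L_\sigma$ as $\sigma\to0$. By Lemma 2, every compact set disjoint from $K$ can serve as $C_0$ in Definition 2.

Away from $Q$, the set $K$ has no extreme points:
$$x\in\operatorname{conv}(K\cap\partial B)\quad\text{for every closed disk }B\text{ centered at }x\in K\text{ and disjoint from }Q. \tag{7}$$
Otherwise a linear function is larger at $x$ than on $K\cap\partial B$. Add a small multiple of $|\cdot-x|^2$. Along a sequence $\sigma\to0$, the sum has an interior maximum on $L_\sigma\cap B$. A circle then touches $L_\sigma$ where $G=b$, contrary to resistance.

### 6.1 Local tests

Let $B$ be a small closed disk centered at $p\in\partial Q$, in which $Q$ is convex or is a notch with vertex $p$. In this subsection $L_\sigma$ may be any family of closed subsets of $B$ that are resistant in its interior, and $K$ is their cluster set.

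Given a direction $e$, put $u=e\cdot(x-p)$, and let $v$ be an orthogonal coordinate vanishing at $p$. Fix $0<\beta<\beta'<\theta$. Choose $c(v)=c_0+\mu v$, with $\mu>0$, taking values in $(-a,-b\sin\beta')$ on $B$. The leaves (5) foliate a strip, since $G$ is Lipschitz. Their slopes lie in $[-M,-\tan\beta']$, with $M$ independent of $\sigma$.

Let $\Phi(x)$ be the value of $u$ at which the leaf through $x$ meets $\{v=0\}$. For $v\ge0$ we have $u+v\tan\beta'\le\Phi\le u+Mv$. So, if $K\subset\{v\ge0,\ u\ge-v\tan\beta\}$, then
$$c_1|x-p|-o(1)\le\Phi(x)\le c_2|x-p|\qquad\text{on }L_\sigma. \tag{8}$$

**Lemma 3.** *Suppose that $\Phi|_{L_\sigma}$ has a local minimum at $x\in\operatorname{int}B$, and that $\partial_uG\le0$ near $x$. Then $x$ lies on the bisector of a notch, and the leaf through $x$ crosses the bisector transversally.*

*Proof.* The leaf touches $L_\sigma$ from outside. Off the bisector $G$ is $C^1$, so (6) contradicts resistance.

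Suppose that the leaf is tangent to the bisector at $x$. The two nearest directions then have the same component along the leaf. Hence the derivative of $G$ along the leaf has an essential limit at $x$, and $h$ is twice differentiable there. Formula (6) holds for each nearest direction, which again contradicts resistance. ∎

**Lemma 4.** *Suppose that $L_\sigma\subset X_1\cup X_2$, where $X_1,X_2\subset B$ are closed and meet in a radius $R$. Suppose that, for small $\sigma$, there are continuous functions $\Phi_i$ on $X_i$ such that:*

1. *$\Phi_i$ increases strictly along $R$ and satisfies (8) on $L_\sigma\cap X_i$;*
2. *$\Phi_i$ has no local minimum on $L_\sigma\cap X_i$ in $\operatorname{int}B\setminus R$;*
3. *near each $x\in R$, the union of the sets $\{x'\in X_i:\Phi_i(x')\ge\Phi_i(x)\}$ lies in a sector of opening less than $\pi$ with vertex $x$.*

*Then $p\notin K$.*

*Proof.* Otherwise, along a sequence $\sigma\to0$, one of the sets $L_\sigma\cap X_i$ has points tending to $p$. Say $i=1$. By (8), the minimum of $\Phi_1$ on this set is attained at points tending to $p$. By conditions 1 and 2, it is attained at the point $x_*$ of $L_\sigma\cap R$ closest to $p$.

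Since $x_*\in X_2$ and $x_*\to p$, the same reasoning shows that $x_*$ minimizes $\Phi_2$ on $L_\sigma\cap X_2$. By condition 3, $L_\sigma$ has a corner at $x_*$, which is impossible. ∎

**Lemma 5.** *In each of the following cases, $p\notin K$.*

- **(a)** *The function $d$ is nonincreasing in a direction $e$ near $p$, and $K$ lies in a sector with vertex $p$, one side along $e$, and opening less than $\pi/2+\theta$.*
- **(b)** *The point $p$ is a notch of opening $\omega<2\theta$.*
- **(c)** *Near $p$, the set $Q$ is convex and lies in $\{N\cdot(x-p)\le-c_3|x-p|\}$ for some $c_3>0$, and $K$ lies in a cone of half-opening less than $\theta$ about $N$.*

*Proof.* (a) Suppose $p\in K$. By (8), for some small $\sigma$ the minimum of $\Phi$ on $L_\sigma$ is attained inside $B$. This holds simultaneously for an interval of values of $c_0$.

By Lemma 3, each minimum point lies on the bisector of a notch. By transversality, it is isolated on one side in the intersection of $L_\sigma$ with the bisector. A subset of a line has only countably many such points. So two values of $c_0$ give the same point. Their leaves have different tangents there, so $L_\sigma$ has a corner, a contradiction.

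(b) Let $R$ be the bisector, and let $X_i$ be the two halves of the wedge. In $X_i$, let $u$ run along the edge away from $p$, and let $v=d$. Then $\partial_uG=0$. Take $\Phi_i=\Phi$ with $\beta'>\omega/2$.

Conditions 1 and 2 of Lemma 4 follow from (8) and Lemma 3. From a point of $R$, a leaf runs toward the edge in the direction $(|h'|,-1)$. This makes an acute angle with $R$, because $|h'|>\tan(\omega/2)$. So condition 3 holds.

(c) Let $R$ be the radius in the direction $N$. Together with $Q$, it divides $B\setminus\operatorname{int}Q$ into closed parts $X_1$ and $X_2$. In $X_i$, put $v=N\cdot(x-p)$, and let $e\perp N$ point from the side of $X_i$ toward $R$.

By convexity, $\nabla d$ in $X_i$ is obtained by turning $N$ toward that side through less than $\pi$. So $\partial_uG\le0$ in $X_i\setminus R$. Take $\Phi_i=\Phi$, with $\beta$ at least the half-opening of the cone. Conditions 1 and 2 follow as before.

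At a point of $R$ other than $p$, the two leaves form a V opening in the direction $N$, which gives condition 3. To treat $p$ itself, choose $c_0$ close to $-a$. Since $G(p)\to a$, both leaves through $p$ are then so nearly perpendicular to $N$ that $Q$ lies below them near $p$. The set in condition 3 is again the inside of the V. ∎

**Lemma 6.** *Let $p$ be a tip, and suppose that $(K\cup Q)\cap B$ lies in a closed sector of opening less than $\pi$ with vertex $p$. After shrinking $B$, the set $L_\sigma$ splits, for small $\sigma$, into two disjoint closed resistant sets, one on each side of $Q$.*

*Proof.* Let $\nu$ be opposite to the bisector of the sector, and put $\phi(x)=\nu\cdot(x-p)+|x-p|^2$. After shrinking $B$, we have $\phi<0$ on $(K\cup Q)\cap B\setminus\{p\}$.

Suppose that $\max_{L_\sigma}\phi\ge0$ along a sequence $\sigma\to0$. The maximum points $x$ then tend to $p$. The disk $\{\phi\le\phi(x)\}$ contains $Q\cap B$. So its outer normal at $x$ has nonnegative inner product with the nearest direction, and $\kappa_N>0$. This contradicts resistance.

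Thus $L_\sigma$ misses the closed radius in the direction $\nu$. It also misses a radius inside $Q$. These two radii split it. ∎

### 6.2 The outer bound

We return to the sets $L_\sigma$ of Lemma 2.

**Proposition 4.** *Let $Q$ be polygonal and in general position. For every canyon and every $\theta'\in(0,\theta)$, the set $K$ lies in the closure of a $\theta'$-admissible polygon.*

*Proof.* **Step 1: closing under lines of sight.** Let $Y$ be the plane minus $\operatorname{int}Q$ and the tips. Call a relatively closed subset of $Y$ *saturated* if it contains every segment in $Y$ whose ends it contains.

For an edge $F$, let $I_F$ be the convex hull of $K\cap F\cap Y$. For small $\delta>0$, let $I_F^\delta$ be its closed $\delta$-neighborhood in $F\cap Y$. Let $P=P_\delta$ be the smallest saturated set containing $K\cap Y$ and all the $I_F^\delta$.

Every point of $Y$ has a convex neighborhood in $Y$, so $P$ is locally convex. Call a point of $P$ *extreme* if it is not interior to a segment in $P$. An extreme point must belong to one of the generating sets. Otherwise a line cuts off a small neighborhood of it in $P$ that misses these sets. Removing that neighborhood leaves a saturated set, contrary to minimality.

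By (7), no extreme point lies off $Q$. So an extreme point is either a notch in $K$ or an *advanced point*, meaning an end of $I_F^\delta$ interior to $F$.

**Step 2: polygonal structure.** Triangulate the complement of $Q$ in a large square. The intersection of $P$ with each triangle is convex, with no extreme points inside the triangle. Its closure therefore has at most six vertices. So $\overline P$ is a finite union of closed convex polygons, some possibly degenerate.

At a tip, measure directions within the angle outside $Q$. If $P$ contains two directions that differ by less than $\pi$, it contains those between them. So $P$ has at most two sectors there, and two sectors are separated by a gap of at least $\pi$.

By the cutting argument of Step 1, a sector of opening less than $\pi$ meets the generating sets arbitrarily close to the tip. For small $\delta$ it therefore meets $K$ arbitrarily close to the tip.

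**Step 3: notches and advanced points.** A notch in $K$ belongs to $I_F$ for both adjacent edges, so $P$ fills it. Its opening is at least $2\theta$ by Lemma 5(b).

Let $x+\delta e'$ be an advanced point, where $x$ is an end of $I_F$ and $e'$ points along $F$. Near $x$, the function $d$ is nonincreasing in the direction $-e'$. This is also true when $x$ is a notch. By Lemma 5(a), there is a point $x'\in K$ near $x$ such that $x'-x$ makes an angle less than $\pi/2-\theta'$ with $e'$.

For small $\delta$, the same is true of $x'-(x+\delta e')$. So the sector of $P$ at the advanced point has one side on $F$ and opening greater than $\pi/2+\theta'$. It is $\theta'$-admissible.

**Step 4: removal of grazing lines.** Say that a tip $p$ is *grazed* if it has a gap of exactly $\pi$. The gap is bounded by a line $\ell$, and we call its side of $\ell$ the outer side.

Follow $\ell$ from $p$ in both directions. By local convexity, it remains a boundary line of $P$, with the outer side empty, until it reaches a tip or an extreme point. By general position, it reaches an extreme point $x$ first in at least one direction.

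The open segment $(p,x)$ misses $Q$. Indeed, it contains no tip and does not enter $\operatorname{int}Q$, so it could meet $Q$ only by lying in an edge. That edge would have $Q$ on the inner side at $p$. It would have $Q$ on the outer side at $x$, where $P$ has positive opening by Step 3. This is impossible.

Hence $x$ is an advanced point on an edge transversal to $\ell$. For every $\delta'>\delta$, the set $P_{\delta'}$ contains points of this edge on the outer side, just beyond $x$. Join them to a point of $P\cap\ell$ just on the far side of $p$. These segments fill the gap near $p$, so $p$ is not grazed for $\delta'$.

Each tip is thus grazed for at most one $\delta$. Fix a small $\delta$ for which none is.

**Step 5: tips.** Consider a sector of $P$ at a tip, with opening less than $\pi$. If there is a second sector, the gap exceeds $\pi$, and Lemma 6 separates the two. In either case, Step 2 lets us apply Lemma 5 to this sector alone.

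Measure angles from one edge, so that the outside of $Q$ is $[0,\Theta]$. The outer normals then form the interval $[\pi/2,\Theta-\pi/2]$. Let the sector be $[s_1,s_2]$. Lemma 5(a), applied along each edge, gives
$$s_2\ge\pi/2+\theta,\qquad s_1\le\Theta-\pi/2-\theta .$$
If $s_2-s_1<2\theta$, these inequalities place the midpoint of the sector strictly inside the interval of normals. Lemma 5(c) excludes this. Hence $[s_1+\theta,\,s_2-\theta]$ is nonempty and meets the interval of normals. The sector is $\theta$-admissible.

No extreme point and no sector at a tip has zero opening. A degenerate part of $P$ would have to end at such a place, so there is none. Finally, by Lemma 5(a), no tip is isolated in $K$. Therefore $K\subset\overline P$, and $\overline P$ is the closure of a $\theta'$-admissible polygon. ∎

## 7 An Exact Algorithm and Examples

> **Algorithm 1. Illusory Shapes via Corner Pinning**
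>
> **input:** a polygonal configuration $Q$ and the angle $\theta$;
>
> **pre-process:** draw every line that contains an edge, passes through two tips, or passes through a tip at the angle $\pi/2-\theta$ to an edge;
>
> **initialize:** let $S$ be the union of the bounded cells outside $Q$;
>
> **while** $S$ has a convex corner that is not $\theta$-admissible, delete the cells that form this corner;
>
> **output:** $S$.

There are $O(m^2)$ lines, and hence $O(m^4)$ deletions.

*Proof of Theorem 1.* Put $\widehat H_\theta=\bigcap_{\theta'<\theta}\overline{H_{\theta'}}$. By Lemma 1 and Propositions 1 and 2, every compact subset of $H_\theta$ can serve as $C_1$ in Definition 2. By Proposition 4 and (3),
$$\overline{H_\theta}\subset K\subset\widehat H_\theta .$$
So the model perceives $H_\theta$ whenever $\overline{H_\theta}=\widehat H_\theta$. Since the family is monotone, this holds for all but countably many $\theta$.

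Fix such a $\theta$. Discard also the finitely many values for which the lines of two edges meet at the angle $2\theta$, or a line through two vertices makes the angle $\pi/2-\theta$ with an edge. We claim that Algorithm 1 outputs $K$.

The saturation of $K\cap Y$ lies in every $P_\delta$, hence in $\widehat H_\theta=K$. So $K\cap Y$ is saturated, and $K$ is polygonal as in Step 2. It has no degenerate parts, because $K=\overline{H_\theta}$.

Call the closure of a component of $\partial K\setminus Q$ a *side*. Suppose that a side ends at a point $x\in\partial Q$ other than a tip. It leaves an uncovered angle $\psi$ between itself and an edge. Lemma 5(a) gives $\psi\le\pi/2-\theta$.

If the inequality were strict, we could attach a thin triangle in this angle, whose new corner on the edge has opening greater than $\pi/2+\theta$. Its union with any polygon from Proposition 4 is still $\theta'$-admissible. So the triangle would lie in $\widehat H_\theta=K$, which is false. Hence $\psi=\pi/2-\theta$.

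By the choice of $\theta$, each side therefore joins a tip either to another tip or to an interior point of an edge, which it meets at this angle. In particular, $K$ fills every notch that it meets. No tip is grazed, by the choice of $\theta$ and general position. By Lemma 5(b) and Step 5, $K$ is a $\theta$-admissible union of cells.

No cell of $K$ is ever deleted. Indeed, the first offending corner to contain such a cell would contain a corner of $K$, and would thus be admissible. On the other hand, the output is admissible, so it lies in $\widehat H_\theta=K$ by (3). This proves the claim.

It remains to show that the exceptional set is finite. The combinatorial type of the arrangement and the admissibility tests are governed by the signs of finitely many polynomials in $\cos\theta$ and $\sin\theta$. So they are constant on the intervals between finitely many values of $\theta$.

On each such interval, the output varies continuously in the Hausdorff distance. It equals $\overline{H_\theta}$ on a dense set. By monotonicity, it equals both $\overline{H_\theta}$ and $\widehat H_\theta$ on the whole interval. ∎

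### 7.1 Kanizsa's figure

Let $\Delta$ be an open equilateral triangle. Take three equal, disjoint, closed disks centered at its vertices, and remove $\Delta$ from them to obtain $Q$. The six points where the circles meet $\partial\Delta$ are the *lips*. They span a hexagon whose angles all equal $2\pi/3$.

**Theorem 2.** *For this configuration and any steep canyon, the model perceives*

- *the triangle $\Delta$ if $a/b<1/2$;*
- *the hexagon if $1/2<a/b<\sqrt3/2$;*
- *nothing if $a/b>\sqrt3/2$.*

*For each contrast $a/b>1/2$ there is also $k>0$ such that the model perceives nothing for any canyon with $s\gamma_\sigma'(s)\le k\gamma_\sigma(s)$.*

Such *gentle* canyons exist: spread the rise of $\log\gamma_\sigma$ over a long range of $\log s$.

*Proof.* If $\theta<\pi/6$, the triangle with its corners slightly cut is a $\theta$-figure. If $\theta<\pi/3$, the hexagon is one, since its bisectors are outer normals at the lips. This gives the inner bounds. The outer bounds below hold for every canyon.

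*The set $L_\sigma$ lies in $\overline\Delta$ for small $\sigma$.* Let a side of $\Delta$ lie on $\{\nu\cdot x=0\}$, with $\nu$ its outer normal. Suppose that $\max_{L_\sigma}\nu\cdot x>0$, and maximize $\nu\cdot x+\eta|x|^2$ on $L_\sigma$ for small $\eta>0$. If the maximum point is in the canyon, its nearest direction is radial from a center on that line. This direction has positive inner product with $\nu$, uniformly as $\eta\to0$. In either case the touching circle has $\kappa_N>0$, a contradiction.

*If $\theta>\pi/6$, then $K$ lies in the closed hexagon.* Otherwise $K$ enters the small triangle between a vertex of $\Delta$ and its two lips. Maximize over $K$ the coordinate that points along the bisector toward this vertex. Let $p$ be an extreme point of the set of maximizers. By (7), $p\in\partial Q$. By Lemma 5(b), it is not the vertex. So $p$ is interior to a straight edge, and $K$ lies in a sector along that edge with opening $2\pi/3<\pi/2+\theta$. This contradicts Lemma 5(a).

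Consequently, if $\theta>\pi/6$ and $K\ne\emptyset$, then (7) shows that $K$ contains a lip $p$. For $\theta>\pi/3$, Lemma 5(c) excludes this. The three cases of the theorem follow.

*Gentle canyons.* Let $\theta>\pi/6$. Choose coordinates at a lip $p$ such that the adjacent straight edge lies on the negative $u$-axis and $\Delta\subset\{v>0\}$. Then
$$L_\sigma\subset\{v\ge0\},\qquad K\subset\{v\ge0,\ u\ge-v\tan(\pi/6)\}.$$
We apply Lemma 4 to the quadrants $X_1=\{u\le0,\ v\ge0\}$ and $X_2=\{u\ge0,\ v\ge0\}$.

In $X_1$ we have $d=v$, and we take $\Phi_1=\Phi$. Its leaves make an angle at most $\arctan M=:\pi/2-\psi_0$ with the $v$-axis.

In $X_2$, use polar coordinates $(\rho,\varphi)$, so that $d=\rho$. Put $\varphi_0=(\pi-\psi_0)/2$. Choose $r\in(1,2)$ with $r\varphi_0<\pi/2$, and set
$$\Phi_2=\rho\,\big[\cos r(\varphi-\varphi_0)\big]^{1/r}.$$
This function is comparable to $\rho$ on $X_2$. Its level curves are geodesics for the weight $\rho^{r-1}$. As boundaries of superlevel sets, they therefore satisfy
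$$\kappa_N=\Big(\frac{r-1}\rho-\frac{\gamma'_\sigma}{\gamma_\sigma}\Big)\cos r(\varphi-\varphi_0),$$
which is positive if $k<r-1$. This gives condition 2.

These curves leave the $v$-axis at the angle $\pi/2+r\psi_0/2$. The total opening in condition 3 is thus at most $\pi-\psi_0+r\psi_0/2<\pi$. Hence $p\notin K$, and $K=\emptyset$. ∎

The parameters of [1] give $a/b=1/11$, in the first regime. That regime has a cost. If the three disks are left whole, their innermost points span an equilateral triangle, which is a $\theta$-figure when $\theta<\pi/6$. So, with a steep canyon and $a/b<1/2$, the model also reports an illusory shape between three plain disks.

### 7.2 Illusions induced by line ends

**Theorem 3.** *For every contrast $a/b\in(0,1)$ there is a polygonal configuration $Q$ such that, for every canyon, the model perceives a regular polygon $\Pi$ that touches $Q$ only at its vertices. The boundary of $\Pi$ is not a local minimum of the contour energy (1).*

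*Proof.* Fix $\omega<2\theta'<2\theta$, and let $\Psi$ be given by Proposition 3 for the tip angle $\omega$. Take a regular $j$-gon $\Pi$ with $\pi/j<\Psi$, centered at the origin and with closure in $\Omega$. At each vertex place a small isosceles triangle with apex angle $\omega$, lying outside $\Pi$ and pointing at the origin.

Perturb $\omega$ so that no edge of a triangle, when extended, passes through a second vertex of $\Pi$. If the triangles are small enough, their union $Q$ is then in general position. By Propositions 1 and 3, every compact subset of $\Pi$ can serve as $C_1$.

Let $S$ be a $\theta'$-figure, and let $y$ be a point of $\overline S$ farthest from the origin. It is the vertex of a convex corner. So some outer normal at $y$ satisfies $N\cdot y/|y|\le-\sin\theta'$.

At points of $\partial Q$ other than the apexes, $N\cdot y/|y|\ge-\sin(\omega/2)-o(1)$ as the triangles shrink. So $y$ is an apex, and $S$ lies in the circumscribed disk of $\Pi$. All its convex corners are then at apexes, so $S\subset\Pi$. By Proposition 4 and (3), $K\subset\overline\Pi$. Thus the model perceives $\Pi$.

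Finally, $\mathcal E[\partial\Pi]=b\,|\partial\Pi|$, and contracting $\Pi$ lowers this at first order. ∎

## 8 Conclusion

The VIS and VIC energies agree in the limit on each fixed curve, but their illusions differ. Convex corners of the inducers act as lenses that pin the phase field, with a strength that depends on the cross-section of the canyon. For steep canyons and polygonal inducers in general position, and away from finitely many contrasts, one angle condition describes the perceived shape completely, and a finite algorithm replaces the iteration. The same mechanism lets the VIS model see shapes induced by line ends alone.

Several restrictions remain. The limit $\epsilon\to0$ is taken before $\sigma\to0$, so the regime $\epsilon\approx\sigma$ is not covered. The canyon is a function of the distance; weights obtained by convolution or from the Ambrosio–Tortorelli functional are not of this form near corners. The inner bound holds for every configuration, but the matching outer bound is proved only for the polygonal configurations above and for Kanizsa's figure. General position serves to exclude shapes that are pinched to a point between aligned tips, and we do not determine their fate.

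## References

1. Y. M. Jung, J. Shen, Illusory shapes via phase transition, arXiv:1406.1265 (2014). Journal version: *J. Math. Imaging Vis.* (2015), doi:10.1007/s10851-015-0580-1.
2. Y. M. Jung, J. Shen, First-order modeling and stability analysis of illusory contours, *J. Visual Commun. Image Represent.* 19 (2008), 42–55.
3. A. Sarti, R. Malladi, J. A. Sethian, Subjective surfaces: a geometric model for boundary completion, *Int. J. Comput. Vis.* 46 (2002), 201–221.
4. W. Zhu, T. Chan, Capture illusory contours: a level set based approach, UCLA CAM Report 03-65 (2003).
5. R. V. Kohn, P. Sternberg, Local minimisers and singular perturbations, *Proc. Roy. Soc. Edinburgh Sect. A* 111 (1989), 69–84.
6. L. Modica, Gradient theory of phase transitions with boundary contact energy, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 4 (1987), 487–512.
7. W. M. Feldman, P. S. Morfe, The occurrence of surface tension gradient discontinuities and zero mobility for Allen–Cahn and curvature flows in periodic media, arXiv:2108.00558 (2021).
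8. K. C. Russell, L. M. Brown, A dispersion strengthening model based on differing elastic moduli applied to the iron–copper system, *Acta Metall.* 20 (1972), 969–974.
9. P. Concus, R. Finn, On the behavior of a capillary surface in a wedge, *Proc. Natl. Acad. Sci. USA* 63 (1969), 292–299.
10. D. H. Sattinger, Monotone methods in nonlinear elliptic and parabolic boundary value problems, *Indiana Univ. Math. J.* 21 (1972), 979–1000.
11. L. C. Evans, H. M. Soner, P. E. Souganidis, Phase transitions and generalized motion by mean curvature, *Comm. Pure Appl. Math.* 45 (1992), 1097–1123.
12. D. Gilbarg, N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer (1983).
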